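# A Short Proof of Strong Universal Consistency for Classification with the False Discovery Rate

Claude

*Autonomous unpublished manuscript*

**Abstract:** Scott, Bellala and Willett showed that a penalized empirical rule is strongly universally consistent for a weighted sum of the false discovery rate (FDR) and false nondiscovery rate (FNDR). Their proof rests on a two-sided concentration inequality for ratios of binomials, obtained by conditioning and Hoeffding's inequality. We prove the same theorem, for the same rule and under the same hypotheses, by applying Markov's inequality to one product with mean one. The only other probabilistic tools are the Borel-Cantelli lemma and the strong law of large numbers. We also show that the rule remains consistent if either its penalty or its screening step is removed.

## Contents

1. Introduction
2. A One-Sided Deviation Bound
3. Strong Universal Consistency
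4. Removing the Screening Step
5. Conclusion

## 1. Introduction

A classifier used for screening is often judged by the reliability of its verdicts. A laboratory that follows up every flagged sample needs to know what fraction of those samples will turn out to be harmless, and what fraction of the unflagged ones deserved attention. These fractions are the FDR and the FNDR. They are familiar from multiple testing [3, 10], where the null distribution is usually known. In classification they must be estimated from labeled examples.

Scott, Bellala and Willett [9] developed a learning theory for these measures. Their main result, Theorem 2 of that paper, gives a rule whose weighted sum of FDR and FNDR converges almost surely to the best possible value, for every distribution of the data. The obstacle is that an empirical FDR is a ratio whose denominator is random, depends on the classifier, and may be small.

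The proof in [9] first establishes two-sided uniform bounds, by conditioning on the set of discoveries and applying Hoeffding's inequality. It then splits the excess risk into estimation and approximation errors, treats these with two further lemmas, and divides the estimation error among four events.

We give a shorter and more elementary proof, based on two observations. First, multiplying the estimation error by its denominator gives a sum of independent, centered variables, with one possibly nonzero term for each discovery. The inequality $\log(1+z)\ge z-z^2$ controls such a sum directly. Second, only underestimation of the risk must be excluded uniformly. Overestimation matters for just one fixed competitor, to which the law of large numbers applies.

### 1.1. *Notation*

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be independent and identically distributed in $\mathcal X\times\{0,1\}$, where $\mathcal X$ is a measurable space. The first $n\ge2$ indexed pairs form the training sample. A classifier is a measurable map $h:\mathcal X\to\{0,1\}$. To handle both error rates at once, we index them by the predicted label $y\in\{0,1\}$:

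$$
\mathcal R_y(h):=\mathbf P(Y\ne y\mid h(X)=y),
$$

with $\mathcal R_y(h):=\infty$ if $\mathbf P(h(X)=y)=0$. Thus $\mathcal R_1$ is the FDR and $\mathcal R_0$ is the FNDR, written $\mathcal R_D$ and $\mathcal R_{ND}$ in [9]. For $\lambda>0$, the risk and its optimal value over all classifiers are

$$
\mathcal E_\lambda(h):=\mathcal R_0(h)+\lambda\mathcal R_1(h),\qquad \mathcal E_\lambda^*:=\inf_h\mathcal E_\lambda(h).
$$

### 1.2. *Related Concepts*

The criterion $\mathcal E_\lambda$ is due to Storey [10]. The theorem and the learning rule are from [9], as is the use of a union bound, the Borel-Cantelli lemma and a fixed competitor. Our theorem numbers and comparisons refer to the arXiv version of that paper. The journal version adds variance-based bounds and simulations. We know of no other proof of the theorem.

Balsubramani et al. [1] and Tosh and Hsu [11] later obtained uniform bounds on empirical conditional probabilities and risks, using Vapnik-Chervonenkis theory. These cover infinite classes, but their proofs require more machinery than the finite classes considered here call for. Comparing the minimizer of an upper confidence bound with a fixed competitor is a standard device in model selection; see Bartlett, Boucheron and Lugosi [2].

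### 1.3. *Connections to Prediction and Betting*

The tool we use has a history of its own. Cesa-Bianchi, Mansour and Stoltz [4] combined products of the form $\prod_i(1+tW_i)$ with $\log(1+z)\ge z-z^2$ to analyze their Prod forecaster. Waudby-Smith and Ramdas [12] use such products, interpreted as a gambler's capital, to estimate bounded means. Khosravi and Huo [8] apply them to the error rate among selected examples. We claim no novelty for this device. Our contribution is to show that its simplest form, with a constant $t$, is enough for the consistency theorem of [9].

### 1.4. *Overview*

Section 2 proves a deviation bound for a single classifier, and Section 3 deduces the consistency theorem. These two sections contain the entire proof. Section 4 is a supplement that removes the screening step from the rule, and Section 5 concludes.

## 2. A One-Sided Deviation Bound

Suppressing the dependence on $n$, define

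$$
N_y(h):=\sum_{i=1}^n\mathbf 1_{\{h(X_i)=y\}},\qquad
\widehat{\mathcal R}_y(h):=\frac1{N_y(h)}\sum_{i=1}^n\mathbf 1_{\{h(X_i)=y,\;Y_i\ne y\}},
$$

with $\widehat{\mathcal R}_y(h):=\infty$ if $N_y(h)=0$.

**Theorem 1.** *For every classifier $h$, label $y$, and real numbers $m>0$ and $0<t\le 1/2$,*

$$
\mathbf P\Big(N_y(h)\ge m\ \text{ and }\ \mathcal R_y(h)\ge\widehat{\mathcal R}_y(h)+2t\Big)\le e^{-t^2m}. \tag{1}
$$

In words, an error rate computed from many predictions is unlikely to be much too optimistic.

*Proof.* If $\mathbf P(h(X)=y)=0$, then $N_y(h)=0$ almost surely and (1) is trivial. Otherwise set

$$
W_i:=\mathbf 1_{\{h(X_i)=y\}}\big(\mathcal R_y(h)-\mathbf 1_{\{Y_i\ne y\}}\big),\qquad M:=\prod_{i=1}^n(1+tW_i).
$$

The $W_i$ are independent, lie in $[-1,1]$, and have mean zero by the definition of $\mathcal R_y(h)$. Hence $M>0$ and $\mathbf E[M]=1$.

For $|z|\le1/2$ we have $\log(1+z)\ge z-z^2$, because the difference vanishes at $0$ and its derivative $z(1+2z)/(1+z)$ has the sign of $z$. Also, at most $N_y(h)$ of the $W_i$ are nonzero. So on the event in (1),

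$$
\log M\;\ge\; t\sum_{i=1}^nW_i-t^2\sum_{i=1}^nW_i^2\;\ge\; tN_y(h)\big(\mathcal R_y(h)-\widehat{\mathcal R}_y(h)\big)-t^2N_y(h)\;\ge\; t^2m.
$$

Markov's inequality gives $\mathbf P(M\ge e^{t^2m})\le e^{-t^2m}$. $\square$

It matters that the quadratic term is bounded by $N_y(h)$ rather than by $n$. Hoeffding's inequality applied directly to $\sum_iW_i$ would give an exponent of order $t^2m^2/n$, and would cost an extra factor of $\log n$ in the growth condition below.

## 3. Strong Universal Consistency

We recall the setting and rule of [9]. Let $\mathcal H_1\subseteq\mathcal H_2\subseteq\cdots$ be finite sets of classifiers with the universal approximation property: for every distribution of $(X,Y)$,

$$
\lim_{k\to\infty}\ \inf_{h\in\mathcal H_k}\mathcal E_\lambda(h)=\mathcal E^*_\lambda. \tag{2}
$$

Choose $k_n\to\infty$ such that

$$
\log|\mathcal H_{k_n}|=o(n/\log n). \tag{3}
$$

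The rule begins with a screening step, which retains the classifiers that use both labels often enough. With $p_n:=1/\log n$, let

$$
\widehat{\mathcal H}_n:=\{h\in\mathcal H_{k_n}: N_0(h)\ge np_n,\ N_1(h)\ge np_n\}.
$$

The penalties of [9], with confidence parameter $1/n^2$ and codelength $\log_2|\mathcal H_{k_n}|$, are

$$
\phi_y(h):=\sqrt{\frac{\log(2n^2|\mathcal H_{k_n}|)}{2N_y(h)}},
$$

taken to be infinite if $N_y(h)=0$. Let $\widehat h_{\lambda,n}$ be any minimizer over $\widehat{\mathcal H}_n$ of

$$
\widehat{\mathcal E}_\lambda(h):=\widehat{\mathcal R}_0(h)+\phi_0(h)+\lambda\big[\widehat{\mathcal R}_1(h)+\phi_1(h)\big],
$$

or an arbitrary classifier if $\widehat{\mathcal H}_n$ is empty.

**Theorem 2** (Scott, Bellala and Willett [9])**.** *Whatever the distribution of $(X,Y)$ and the value of $\lambda>0$, we have $\mathcal E_\lambda(\widehat h_{\lambda,n})\to\mathcal E_\lambda^*$ almost surely.*

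*Proof.* If $\mathcal E^*_\lambda=\infty$, every classifier is optimal. Otherwise fix $0<t\le1/2$ and a classifier $g\in\bigcup_k\mathcal H_k$ with $\mathcal E_\lambda(g)<\infty$.

Apply Theorem 1 with $m=n/\log n$ to both labels and every member of $\mathcal H_{k_n}$. The probability that $\mathcal R_y(h)\ge\widehat{\mathcal R}_y(h)+2t$ for some $y$ and some $h\in\widehat{\mathcal H}_n$ is at most $2|\mathcal H_{k_n}|e^{-t^2n/\log n}$, which is summable by (3). Since the penalties are nonnegative, the Borel-Cantelli lemma shows that almost surely, for all large $n$,

$$
\mathcal E_\lambda(h)\le\widehat{\mathcal E}_\lambda(h)+2(1+\lambda)t\qquad\text{for every }h\in\widehat{\mathcal H}_n. \tag{4}
$$

Now consider $g$. Its risk is finite, so it predicts each label with positive probability. By the strong law of large numbers, almost surely $N_y(g)/n\to\mathbf P(g(X)=y)>0$ and $\widehat{\mathcal R}_y(g)\to\mathcal R_y(g)$ for both $y$. Because $\log|\mathcal H_{k_n}|=o(n)$, it follows that $\phi_y(g)\to0$, and hence $\widehat{\mathcal E}_\lambda(g)\to\mathcal E_\lambda(g)$. Because $p_n\to0$, $k_n\to\infty$ and the classes are nested, it also follows that $g\in\widehat{\mathcal H}_n$ for all large $n$. Therefore, almost surely,

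$$
\limsup_n\mathcal E_\lambda(\widehat h_{\lambda,n})
\le\limsup_n\widehat{\mathcal E}_\lambda(\widehat h_{\lambda,n})+2(1+\lambda)t
\le\mathcal E_\lambda(g)+2(1+\lambda)t.
$$

By (2), we can make the right side tend to $\mathcal E^*_\lambda$ along a sequence of pairs $(g,t)$. Since $\mathcal E_\lambda(\widehat h_{\lambda,n})\ge\mathcal E_\lambda^*$ always, the theorem follows. $\square$

The proof uses only two properties of the penalties: they are nonnegative, and they vanish in the limit at each fixed $g$ of finite risk. In particular, *the theorem remains true with no penalty at all*. The particular threshold $1/\log n$ is not important either. With $m=np_n$, the same proof works for any positive $p_n\to0$ such that $\log(n|\mathcal H_{k_n}|)=o(np_n)$, and this condition may replace (3).

## 4. Removing the Screening Step

The discussion in [9] suggests that classifiers with few discoveries or nondiscoveries have to be excluded. The second half of the proof above shows that no explicit exclusion is needed if the penalty is kept, and that the logarithm in (3) can then be dropped. For this supplement we do use the conditioning argument of [9], which we reproduce.

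**Theorem 3.** *Replace (3) by $\log|\mathcal H_{k_n}|=o(n)$, and let $p_n\ge0$ be any sequence tending to zero. Then the conclusion of Theorem 2 still holds.*

The choice $p_n=0$ gives the rule that minimizes $\widehat{\mathcal E}_\lambda$ over all of $\mathcal H_{k_n}$.

*Proof.* Hoeffding's inequality [7] states that the average of $N\ge1$ independent Bernoulli($r$) variables differs from $r$ by more than $\epsilon$ with probability at most $2e^{-2N\epsilon^2}$.

Fix $h$ and $y$, and condition on $h(X_1),\dots,h(X_n)$. This determines $N_y(h)$. When $N_y(h)\ge1$, the estimate $\widehat{\mathcal R}_y(h)$ is conditionally an average of $N_y(h)$ independent Bernoulli variables with mean $\mathcal R_y(h)$. Hence, for every $L>0$,

$$
\mathbf P\Big(N_y(h)\ge1\ \text{ and }\ |\mathcal R_y(h)-\widehat{\mathcal R}_y(h)|>\sqrt{L/(2N_y(h))}\Big)\le2e^{-L}. \tag{5}
$$

Take $L=\log(2n^2|\mathcal H_{k_n}|)$, and recall that $\widehat{\mathcal E}_\lambda(h)=\infty$ if either count is zero. Summing over $h$ and $y$ shows that $\mathcal E_\lambda\le\widehat{\mathcal E}_\lambda$ throughout $\mathcal H_{k_n}$ with probability at least $1-2/n^2$. By the Borel-Cantelli lemma, (4) holds almost surely for all large $n$. The rest of the proof of Theorem 2 used only $\log|\mathcal H_{k_n}|=o(n)$ and $p_n\to0$ in place of (3) and the choice of threshold, so it applies unchanged. $\square$

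For a countable class with codelengths satisfying $\sum_h2^{-[\![h]\!]}\le1$, summing (5) over $h$ with $L=[\![h]\!]\log2+\log(2/\delta)$ gives Theorem 1 of [9]. That bound is sharper than (1) and remains the better choice for finite sample confidence statements. It is not needed for Theorem 2.

## 5. Conclusion

The consistency theorem for FDR and FNDR follows from a product with mean one, a union bound, and the law of large numbers for a single competitor. Apart from the logarithmic inequality proved in Section 2, everything used is found in a first course in probability [6]. The argument needs no conditioning, no quoted concentration inequality, and no decomposition into estimation and approximation errors.

It also separates the two safeguards built into the rule. Screening alone gives consistency under (3). The penalty alone gives consistency when $\log|\mathcal H_{k_n}|=o(n)$, the familiar condition for empirical risk minimization over finite classes under the probability of error [5].
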